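# On the position and height of the double descent peak when predictors are rarely nonzero

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian noise predictors or noise observations are added to a linear regression, the test error of minimum norm least squares peaks where the number of predictors $d$ equals the number of observations $n$. We show that this can fail for designs with independent, identically distributed and standardized entries. Given any point or compact interval $J\subset[1,\infty)$, we construct such a design whose test error, conditional on the design, diverges in probability exactly when $\gamma=\lim d/n$ lies in $J$. The entries take at most five values and their law depends on $n$. The same holds for noise observations with $n$ and $d$ exchanged. The examples come from an exact criterion for symmetrically distributed predictors that have, on average, $c\le e$ nonzero entries of comparable magnitude. We also find the height of the peak in this class. Near an isolated peak at $\gamma_*>1$, the limiting variance has order $(\gamma-\gamma_*)^{-2}$. When the nonzero entries have equal magnitude, its logarithm is asymptotic to $C_1(e-c)^{-1/6}$ at $\gamma=1$ as $c\uparrow e$, and to $C_2|\gamma-1|^{-1/9}$ at $c=e$ as $\gamma\to1$, with explicit constants.

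*Keywords:* Interpolation point; Minimum norm least squares; Noise observations; Noise predictors; Sparse random matrix.

## 1 Introduction

Ullah and Welsh (2024) study linear regression along two sequences of training sets. Sequence I adds irrelevant predictors and sequence II adds irrelevant observations. For Gaussian designs, they show that both kinds of noise shrink the estimator and drive the test error back to that of the null model. They attribute the intervening peak to the condition number of the design, which is largest at the interpolation point $d=n$. In their experiments with independent predictors, further peaks come from unequal scales, and standardizing leaves the peak at $d=n$.

This suggests that independence and a common scale are enough to fix the position of the peak. In this paper, we show that they are not. We then determine where the peak is and how high it is for a class of predictors that are usually zero, as indicators of rare events are.

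### 1.1 Our setting

Let $X$ be the full $n\times d$ design, including any noise columns or rows. We take $X=p^{-1/2}A$, where the entries of $A$ are independent. Each entry is zero with probability $1-p$ and is otherwise a copy of a random variable $\xi$. The law of $\xi$ is fixed and symmetric, $E\xi^2=1$, and $|\xi|$ is bounded away from zero and infinity. The entries of $X$ therefore have mean zero and variance one. Put
$$\chi=E\xi^{-2}.$$
Then $\chi\ge1$, with equality exactly when $|\xi|=1$.

A genuine response is $y=x^T\beta+\text{error}$. The errors are independent $N(0,\sigma^2)$ variables with $\sigma^2>0$, and $\|\beta\|$ is fixed. Fix $0<c\le e$ and $\gamma>0$, and let $n,d\to\infty$ in one of two ways.

* **Sequence I (adding predictors).** We have $p=c/n$ and $d/n\to\gamma$. All observations are genuine and all relevant predictors are included. Noise predictors have coefficient zero.
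* **Sequence II (adding observations).** We have $p=c/d$ and $n/d\to\gamma$. The first $n_0$ observations are genuine, where $n_0/n\to\nu\in(0,1]$. The other responses are zero.

Our results are expressed through the solution of
$$\theta=ce^{-\phi},\qquad \phi=c\gamma e^{-\theta},\qquad\text{and the product }\rho=\theta\phi. \tag{1}$$
The solution is unique. Indeed, (1) gives $c\gamma=\phi\exp(ce^{-\phi})$, and the logarithmic derivative of the right side is $(1-c\phi e^{-\phi})/\phi$, which is positive except at no more than one point.

### 1.2 Our results

We establish two sets of results.

1) Under either sequence, the test error diverges if and only if $\chi\rho\ge1$. As a consequence, every point or compact interval in $[1,\infty)$ is the exact set of divergence for some design in our class. For example, the test error can be bounded at $d=n$ and diverge only at $d/n\to10$.

For entries with a fixed law and enough moments, the limiting variance is $\sigma^2\min(1,\gamma)/|\gamma-1|$ (Hastie et al., 2022). Holzmüller (2021), extending Mourtada (2022), proved a lower bound of this form for every design with independent, identically distributed rows that has full rank almost surely. He also showed that the rank assumption cannot be dropped. Peaks elsewhere have been obtained from predictors with different laws (Chen et al., 2021), from groups with separated scales (Moisescu-Pareja and Dohmatob, 2026), and from zeros in a variance profile (Huang et al., 2026). In our examples all entries have the same law.

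The closest result is that of Coste and Salez (2021), who confirmed a prediction of Bauer and Golinelli (2001). They proved that the limiting spectral measure of the Erdős–Rényi graph of mean degree $c$ has a finite inverse second moment away from zero if and only if $c<e$. This is our criterion for the limiting measure in the case $\chi=\gamma=1$. Moving the peak requires unequal magnitudes. We must also control the smallest singular values of the finite matrix, which the limiting measure does not record.

2) When $\chi>1$, the limiting variance has order $(1-\chi\rho)^{-1}$ near the peak. When $\chi=1$, it grows faster than every power as $(c,\gamma)\to(e,1)$. We find the exact asymptotics of its logarithm along every approach with $c\le e$, including the exponents $1/6$ and $1/9$ in the abstract.

The criterion of Coste and Salez gives no rate of divergence, and we know of no earlier determination of this rate. Our proof reduces the problem to a recursion that combines resistances in series and in parallel. Chen, Duquesne and Shi (2025) and Morfe (2025) analysed the iterates of a related recursion, where the constant $\zeta(3)$ appears as Derrida had predicted. We borrow the method of comparison with explicit distribution functions from that line of work, which goes back to Auffinger and Cable (2017). We apply it to the fixed point of a nearly critical recursion, which leads to a different limiting equation.

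Section 2 gives numerical examples, Section 3 states the theorems, and Section 4 discusses their limits. The remaining proofs are in the Supplementary Material.

## 2 Numerical examples

Let $|\xi|$ take two values in the ratio $s\ge1$ with equal probability. The entries of $X$ then take at most five values, and $\chi=(s+1/s)^2/4$. If $c=e/\chi$, the test error diverges at the single point $\gamma_*=\chi e^{1/\chi-1}$. The table is computed from these formulas and (1), without simulation.

| $s$ | $\chi$ | $c$ | position of peak $\gamma_*$ | $\chi\rho$ at $d=n$ |
|---|---|---|---|---|
| 1 | 1 | 2.718 | 1 | 1 |
| 2 | 1.56 | 1.740 | 1.09 | 0.97 |
| 3 | 2.78 | 0.979 | 1.46 | 0.87 |
| 5 | 6.76 | 0.402 | 2.88 | 0.60 |
| 10 | 25.50 | 0.107 | 9.76 | 0.24 |

In the last four rows $\chi\rho<1$ at the interpolation point, so the test error is bounded there.

## 3 Theoretical results

### 3.1 The estimators

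We use $\hat\beta=X^+y$, where $X^+$ is the Moore–Penrose inverse. This is the ordinary least squares estimator when that estimator is unique, and the minimum norm version otherwise. The test error averages over the training errors and a new genuine observation, conditionally on $X$. For sequences I and II respectively, it equals
$$R^{(d)}=\sigma^2+\|(I-X^+X)\beta\|^2+\sigma^2\operatorname{trace}(X^TX)^+, \tag{2}$$
$$R_{(n)}=\sigma^2+\|(I-X^+DX)\beta\|^2+\sigma^2\operatorname{trace}\{D(XX^T)^+\}, \tag{3}$$
where $D$ is the diagonal matrix indicating the genuine observations.

### 3.2 The test error

**Theorem 3.1.** *Consider sequence I as in Section 1.1. If $\chi\rho\ge1$, then $R^{(d)}\to\infty$ in probability. If $\chi\rho<1$, then $\operatorname{trace}(X^TX)^+$ converges in probability to a finite constant $V=V(c,\gamma)$, so $R^{(d)}=O_p(1)$. If in addition $\max_j|\beta_j|\to0$, then in probability*
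$$R^{(d)}\to\sigma^2(1+V)+\|\beta\|^2\,\frac{\theta+\phi+\rho-c}{c\gamma}.$$

**Theorem 3.2.** *Consider sequence II as in Section 1.1. If $\chi\rho\ge1$, then $R_{(n)}\to\infty$ in probability. If $\chi\rho<1$, then $R_{(n)}=O_p(1)$.*

Informally, some coefficients can be found only by substitution along a chain of $j$ observations. Such chains occur with frequency about $\rho^j$. Each substitution multiplies the error by a ratio of two entries, and this ratio has mean square $\chi$. The variance therefore contains the series $\sum_j(\chi\rho)^j$.

### 3.3 Where the peak occurs

Call $\{\gamma:\chi\rho\ge1\}$ the *divergence set*, and put $\gamma_*(c)=e^{c/e}/c\ge1$.

**Theorem 3.3.** *For $c\le e$, the divergence set is empty if $\chi c<e$. It is $\{\gamma_*(c)\}$ if $\chi c=e$, and a compact interval containing $\gamma_*(c)$ in its interior if $\chi c>e$. For any $1\le\gamma_1\le\gamma_2<\infty$, some design whose entries take at most five values has divergence set $[\gamma_1,\gamma_2]$.*

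*Proof.* As $\gamma$ increases, $\phi$ increases from $0$ to $\infty$, and $\phi=1$ at $\gamma_*(c)$. Hence $\rho=c\phi e^{-\phi}$ rises strictly from $0$ to $c/e$ and then falls strictly to $0$. This gives the three cases.

The function $\gamma_*$ maps $(0,e]$ continuously and monotonically onto $[1,\infty)$. The difference $\rho(c,\gamma_1)-\rho(c,\gamma_2)$ is nonnegative when $\gamma_*(c)=\gamma_1$ and nonpositive when $\gamma_*(c)=\gamma_2$. It therefore vanishes at some intermediate $c$. Choose $s$ in Section 2 so that $\chi=1/\rho(c,\gamma_1)$. ∎

### 3.4 The height of the peak

We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants, and $f\sim g$ if $f/g\to1$.

**Theorem 3.4.** *Fix $c\le e$ and a law of $\xi$ with $\chi>1$. For $\gamma$ in a compact subset of $(0,\infty)$ and outside the divergence set, $1+V\asymp(1-\chi\rho)^{-1}$. In particular, if $\chi c=e$, then $V\asymp(\gamma-\gamma_*)^{-2}$ as $\gamma\to\gamma_*$.*

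For equal magnitudes the geometric series greatly understates the variance.

**Theorem 3.5.** *Let $|\xi|=1$, and put $\varepsilon=1-\rho$ and $\tau=1-\theta$. As $(c,\gamma)\to(e,1)$ with $c\le e$ and $(c,\gamma)\ne(e,1)$,*
$$\log V\sim\{16\zeta(3)\}^{1/3}\int_{-\infty}^{\infty}\frac{du}{\{u^2(u^2+4\tau u+12\varepsilon)\}^{1/3}}, \tag{4}$$
*where $\zeta$ is the Riemann zeta function. In particular,*
$$\log V(c,1)\sim C_1(e-c)^{-1/6},\qquad \log V(e,\gamma)\sim C_2|\gamma-1|^{-1/9},$$
*where*
$$C_1=\frac{2\Gamma(1/6)^2}{\Gamma(1/3)}\Big\{\frac{e\zeta(3)^2}{3}\Big\}^{1/6}\approx24.2,\qquad C_2=\frac{\{16\zeta(3)\}^{1/3}}{6^{1/9}}\int_{-\infty}^{\infty}\frac{du}{\{u^2(u^2+4u+6)\}^{1/3}}\approx19.9.$$

## 4 Discussion

Independence, a common law and standardization do not tie the peak to the interpolation point. Two features of our examples are necessary for a test error under sequence I that is bounded at $d=n$ and unbounded elsewhere. First, the law must have an atom. Otherwise $X$ has full rank almost surely, and interlacing shows that $\operatorname{trace}(X^TX)^+$ is largest at $d=n$. Second, the law must depend on $n$. Otherwise the Marchenko–Pastur law applies, and its inverse moment is infinite at $\gamma=1$.

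Our limits hold in probability. We make no claim that the expectation over $X$ converges, because rare designs may dominate it. Theorems 3.4 and 3.5 let $n\to\infty$ first and do not say how large $n$ must be. We also do not treat $c>e$, where (1) can have several solutions.

## Supplementary Material

Throughout, $np\to a$ and $dp\to b$ with $\min(a,b)\le e$. We let $(\theta,\phi)$ be the unique solution of
$$\theta=ae^{-\phi},\qquad\phi=be^{-\theta}. \tag{S1}$$
By uniqueness it is continuous in $(a,b)$. Sequence I has $(a,b)=(c,c\gamma)$ and sequence II has $(a,b)=(c\gamma,c)$, so $\rho=\theta\phi$ is the same for both. The constant $C$ may change from line to line.

### S1 The limiting tree

Regard $A$ as a weighted bipartite graph on its rows and columns. It converges locally to a tree in which a column has Poisson($a$) children and a row has Poisson($b$) children. The edge above a vertex $u$ carries an independent copy $\xi_u$ of $\xi$. Subscripts 1 and 2 denote the roots of independent trees started from a row and from a column.

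Let $\mu_v$ be the spectral measure at $v$ of the squared adjacency operator of the subtree rooted at $v$. For $\lambda>0$, put
$$g_v=\int(t+\lambda)^{-1}\mu_v(dt),\qquad T_v=(\lambda g_v)^{-1}.$$
We use three standard facts (Bordenave and Lelarge, 2010; Bordenave, Lelarge and Salez, 2011; Bordenave, 2017). First, if $t_j$ are the eigenvalues of $A^TA$, then $p\sum_j\delta_{t_j}$ converges weakly in probability to $\mu=bE\mu_2$. Likewise the limit for $AA^T$ is $aE\mu_1$, so this measure agrees with $\mu$ on $(0,\infty)$. Second, $g_v$ is the limit of its values on truncations of the tree. Third, summing over the children $u$ of $v$,
$$T_v=1+\sum_u\xi_u^2g_u,\qquad \frac1{g_v}=\lambda+\sum_u\frac{\xi_u^2}{T_u}. \tag{S2}$$

As $\lambda\downarrow0$, $g_v$ and $T_v$ increase to limits $g_v^0$ and $T_v^0$, which satisfy (S2) with $\lambda=0$. Call $v$ *free* if $T_v^0<\infty$ and *pinned* if $g_v^0<\infty$. No vertex is both. By (S2), a vertex is free exactly when all its children are pinned, and pinned exactly when some child is free. Define
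$$V=\int_{(0,\infty)}t^{-1}\mu(dt),\qquad S_i=E(T_i^0\mid i\text{ free}).$$

The next lemma is a weighted, two-type relative of the rank formula of Bordenave, Lelarge and Salez (2011) and of Proposition 5 of Coste and Salez (2021).

**Lemma S1.** *Almost surely every vertex is free or pinned, and $\mu(0,\infty)=a+b-\theta-\phi-\rho$. If $V<\infty$, then $\chi\rho<1$, $(1-\chi\rho)^{-1}\le S_i<\infty$, and*
$$1+V=(1-\chi\rho)S_1S_2. \tag{S3}$$

*Proof.* The pair $(a\Pr(1\text{ free}),\,b\Pr(2\text{ not pinned}))$ solves (S1). So does the pair $(a\Pr(1\text{ not pinned}),\,b\Pr(2\text{ free}))$. Both equal $(\theta,\phi)$, which proves the first claim.

Put
$$r(\lambda)=\int\frac{t}{t+\lambda}\,\mu(dt),\qquad \pi=\frac{\lambda\xi^2g_1g_2}{1+\lambda\xi^2g_1g_2}=\frac1{1+\lambda T_1T_2/\xi^2},$$
with $\xi$ independent of both trees. We have $1-\lambda g_v=\sum_u\xi_u^2g_u/T_v$. The Mecke formula for Poisson sums therefore gives $r(\lambda)=abE\pi$ and
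$$bE(1-\lambda g_2;\,2\text{ pinned})=abE(\pi;\,2\text{ pinned or }1\text{ free}).$$
Add the corresponding identity for rows. The two events on the right cover the sample space, and they overlap exactly when both roots are pinned or both are free. Hence
$$r(\lambda)=bE(1-\lambda g_2;\text{pinned})+aE(1-\lambda g_1;\text{pinned})-abE(\pi;\text{both pinned})-abE(\pi;\text{both free}). \tag{S4}$$
Letting $\lambda\downarrow0$ gives the value of $\mu(0,\infty)=r(0+)$.

Poisson thinning gives $S_1=1+bE(g_2^0;\text{pinned})$. The spectral measure of a pinned root has no atom at zero, so $S_1\le1+V$. A column has exactly one free child $u$ with probability $\theta e^{-\theta}=\rho/b$, and in that case $g_2^0=T_u^0/\xi_u^2$. Thus $S_1\ge1+\chi\rho S_1$. The same holds for $S_2$, which proves the inequalities.

Finally, $\{r(0+)-r(\lambda)\}/\lambda\to V$. By (S4) and dominated convergence,
$$V=(S_1-1)+(S_2-1)+(S_1-1)(S_2-1)-\chi\rho S_1S_2,$$
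which is (S3). ∎

We also need finite-depth versions of the two types. No vertex is $0$-pinned. A vertex is *$k$-free* if all its children are $(k-1)$-pinned, and *$k$-pinned* if some child is $k$-free. These properties imply free and pinned respectively. Put
$$\theta_k=a\Pr(1\text{ is }k\text{-free}),\qquad\bar\theta_k=a\Pr(1\text{ is not }k\text{-pinned}),$$
and define $\phi_k,\bar\phi_k$ likewise for columns. Then
$$\theta_k=ae^{-\bar\phi_{k-1}},\quad\bar\phi_k=be^{-\theta_k},\quad\phi_k=be^{-\bar\theta_{k-1}},\quad\bar\theta_k=ae^{-\phi_k}.$$
These sequences are monotone, so by uniqueness they converge to $\theta$ or $\phi$. By Dini's theorem the convergence is uniform on compact sets of $(a,b)$.

For a $k$-free root, $T^0$ is at most a constant $C_k$ times the number of vertices within distance $2k$. Markov's inequality then shows that, uniformly on compact sets,
$$\Pr(z<T_i^0<\infty)\to0\quad\text{as }z\to\infty. \tag{S5}$$

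### S2 Small singular values

For a matrix with singular values $s_j$, let $\|\cdot\|_q=\{(n+d)^{-1}\sum_js_j^q\}^{1/q}$.

**Lemma S2.** *If $\chi\rho<1$, then $\|A^+\|_q=O_p(1)$ for some $q>2$.*

*Proof.* We use a variant of the leaf removal of Karp and Sipser (1981). The uniformity argument in Step 2 follows Aronson, Frieze and Pittel (1998).

*Step 1: elimination.* Let $M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Set $W_0=\emptyset$. Obtain $W_t$ from $W_{t-1}$ by adding every vertex $v$ that is the only neighbour outside $W_{t-1}$ of some vertex $u$. Fix $k$. Let $\Pi$ be the coordinate projection onto $W_k$, and put $M_0=(I-\Pi)M(I-\Pi)$.

Define a matrix $K$ on the coordinate vectors as follows. For $v\notin W_k$, set $Ke_v=0$. When $v$ is added, choose a corresponding $u$ and set
$$Ke_v=M_{uv}^{-1}\Big(e_u-\sum_{v'\ne v}M_{uv'}Ke_{v'}\Big).$$
By induction, $MK=\Pi=K^TM$. Put
$$N_0=K^T+M_0^+(I-MK^T),\qquad N=N_0+K-KMN_0.$$
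Then $N_0M=\Pi+M_0^+M_0$ and $MN=\Pi+(I-\Pi)MN_0$, so
$$MNM=\Pi M+(I-\Pi)M\Pi+M_0=M.$$
Hence $M^+=(M^+M)N(MM^+)$, and so $\|M^+\|_q\le\|N\|_q$.

Let $G$ be the unweighted adjacency matrix. The entries of $K$ and $M$ are bounded in absolute value by those of $C_k\sum_{i<2k}G^i$. Counting closed walks gives $E\operatorname{trace}G^i=O(n)$ for each $i$. Thus $\|K\|_j$ and $\|M\|_j$ are $O_p(1)$ for every even $j$. Each term of $N$ contains $M_0^+$ at most once. By Hölder's inequality, it is enough to prove $\|M_0^+\|_{q_1}=O_p(1)$ for some $k$ and some $q_1>2$.

*Step 2: the remaining graph.* Let $\mathcal H$ be the graph induced on the complement of $W_k$. Replacing $\mathcal H$ by another bipartite graph with the same degrees leaves $W_1,\dots,W_k$ unchanged. Indeed, by induction on $t\le k$, each vertex keeps its number of neighbours outside $W_{t-1}$. When this number is one, the neighbour belongs to $W_k$, so that edge has not been replaced. Thus $\mathcal H$ is uniform given its vertices and degrees. Its weights are independent copies of $\xi$.

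Degrees in $\mathcal H$ are determined locally, so we compute their limiting distribution on the tree. There the root lies in $W_k$ exactly when it is $k$-pinned. Sufficiency is immediate by induction. For necessity, suppose that $v$ is added through $u$. The other neighbours of $u$ were added earlier, and they were not added through $u$, so induction applies to their subtrees.

Consider a column root with no $k$-free child. One of its children lies in $\mathcal H$ exactly when that child is not $k$-pinned and some other child is not $(k-1)$-pinned. Let $\delta$ be the degree of the root in $\mathcal H$, with $\delta=0$ on $W_k$. Then
$$E\delta=(\bar\theta_k-\theta_k)(e^{-\theta_k}-e^{-\bar\theta_{k-1}}),\qquad E\delta(\delta-1)=(\bar\theta_k-\theta_k)^2e^{-\theta_k}.$$
The branching ratio $E\delta(\delta-1)/E\delta$ is therefore $\bar\phi_k(\bar\theta_k-\theta_k)/(\bar\phi_k-\phi_k)$. Its product with the corresponding ratio for rows is $\bar\theta_k\bar\phi_k$, which tends to $\rho$. Since $\chi\rho<1$, we can choose $k$, $\rho_1$ and $q_2>q_1>2$ such that
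$$\bar\theta_k\bar\phi_k<\rho_1,\qquad \rho_1E|\xi|^{q_2}E|\xi|^{-q_2}<1. \tag{S6}$$

*Step 3: its components.* The graph $\mathcal H$ has order $n$ edges. Its degrees are at most the original binomial degrees, so their empirical exponential moments are $O_p(1)$. Condition on the degrees and generate $\mathcal H$ by pairing half-edges at random. The sum of squared degrees is of the order of the number of edges, so the pairing is simple with probability bounded away from zero (Janson, 2014). We may therefore work with the pairing.

Explore the component of a random vertex one half-edge at a time. During the first $\log^2n$ steps, the probability of reaching a new vertex of any given degree is at most $1+o(1)$ times its size-biased frequency. The exploration is thus dominated by a two-type branching process whose offspring laws have bounded exponential moments and whose means have product at most $\rho_1<1$. Its total size $Z$ has a uniformly exponential tail. This has three consequences.

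* With probability tending to one, every component has at most $\log^2n$ edges.
* Summing over components, $\sum_{\mathcal C}|\mathcal C|^j=O_p(n)$ for each $j$.
* The exploration closes a cycle with probability $O(EZ^2/n)$, so the components containing cycles have total size $O_p(1)$.

There are finitely many graphs of each size and the law of the weights is fixed. The components with cycles therefore contribute $O_p(1)$ to $(n+d)\|M_0^+\|_{q_1}^{q_1}$.

For a tree component $\mathcal C$, take a nonsingular square submatrix of maximal order in its block of $A$. A forest has at most one perfect matching. By Cramer's rule, each nonzero entry of the inverse of this submatrix has the form
$$\pm\frac{\xi_2\xi_4\cdots\xi_{2j}}{\xi_1\xi_3\cdots\xi_{2j+1}},$$
where the weights are read along a path. Let $\Lambda_{\mathcal C}$ be the largest absolute value of such a ratio over the paths of odd length in $\mathcal C$. By interlacing and Young's inequality, the contribution of $\mathcal C$ is at most
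$$|\mathcal C|^{1+q_1}\Lambda_{\mathcal C}^{q_1}\le|\mathcal C|^{C}+\Lambda_{\mathcal C}^{q_2}.$$

In a pairing with $n_e$ edges, $j$ prescribed pairs occur with probability $1/\{n_e(n_e-1)\cdots(n_e-j+1)\}$. Each internal vertex of a path offers $\delta(\delta-1)$ choices of half-edges. The expected number of paths with $j\le\log^2n$ edges is therefore $O(n\rho_1^{j/2})$. Bound each maximum by a sum over paths and average over the weights. By (S6),
$$\sum_{\mathcal C}\Lambda_{\mathcal C}^{q_2}=O_p\Big\{n\sum_j\big(\rho_1E|\xi|^{q_2}E|\xi|^{-q_2}\big)^j\Big\}=O_p(n).\qquad∎$$

### S3 Proofs of Theorems 3.1, 3.2 and 3.4

*Proof of Theorem 3.1.* We have $\operatorname{trace}(X^TX)^+=p\sum_{t_j>0}t_j^{-1}$. If $\chi\rho\ge1$, then $V=\infty$ by Lemma S1, and weak convergence shows that the trace diverges.

If $\chi\rho<1$, Lemma S2 gives
$$p\sum_{0<t_j\le z}t_j^{-1}\le z^{q/2-1}O_p(1)$$
uniformly in $z$. Together with weak convergence, this shows that $V<\infty$, that the trace converges to $V$, and that $p\operatorname{rank}A\to\mu(0,\infty)$.

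The bias term in (2) is at most $\|\beta\|^2$. The law of $A$ is invariant under signed permutations of its columns. Under a uniformly random signed permutation, the bias term has mean $\|\beta\|^2(1-\operatorname{rank}A/d)$ and variance at most $\sum_j\beta_j^4+2\|\beta\|^4/(d-1)$. Lemma S1 now gives the stated limit. ∎

*Proof of Theorem 3.2.* Suppose that $\chi\rho<1$. The trace in (3) is at most $\operatorname{trace}(X^TX)^+=O_p(1)$. The average of $\|A^+DA\beta\|^2$ over signed column permutations is at most $C\|A^+DA\|_2^2$. This is $O_p(1)$ by Lemma S2 and Hölder's inequality.

Suppose that $\chi\rho\ge1$. The trace in (3) is at least $p\operatorname{trace}\{DAA^T(AA^T+\lambda I)^{-2}\}$. Since the rows are exchangeable, this is $p$ times the sum of a simple random sample of $n_0$ bounded diagonal entries. It converges to $\nu\int t(t+\lambda)^{-2}\mu(dt)$, which tends to $\nu V=\infty$ as $\lambda\downarrow0$. ∎

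*Proof of Theorem 3.4.* Let $T,T'$ be independent copies of $T_1^0$ given that the root is free. A column with two or more free children has $g^0$ at most a constant times the smaller of two of their values $T^0$. By (S2), for $0<s\le1$ and $z>0$,
$$ET^s\le1+\rho E|\xi|^{2s}E|\xi|^{-2s}ET^s+CE\min(T,T')^s, \tag{S7}$$
$$E\min(T,T')^s\le z^s+\Pr(T>z)ET^s. \tag{S8}$$
All terms are finite when $\chi\rho<1$.

For $s=1/2$, the coefficient of $ET^s$ in (S7) is at most $\rho\chi^{1/2}\le\chi^{-1/2}<1$. By (S5) and (S8), $ET^{1/2}$ is uniformly bounded. So is $E\min(T,T')\le(ET^{1/2})^2$.

Taking $s=1$ in (S7) gives $S_1\le C/(1-\chi\rho)$, and the same argument applies to $S_2$. Lemma S1 gives the first claim. If $\chi c=e$, then $1-\chi\rho=1-\phi e^{1-\phi}\asymp(\phi-1)^2\asymp(\gamma-\gamma_*)^2$. ∎

### S4 Proof of Theorem 3.5

Now $|\xi|=1$ and $(a,b)\to(e,e)$, so $\theta,\phi\to1$. If $a\le e$, then $\phi\le1-\log\theta$, and hence $\varepsilon\ge1-\theta+\theta\log\theta\sim\tau^2/2$. Using $\phi=(1-\varepsilon)/(1-\tau)$, and the symmetric argument when $b\le e$, we obtain in both cases
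$$\tau^2\le(2+o(1))\varepsilon,\qquad1-\phi=-\tau+O(\varepsilon). \tag{S9}$$
Define
$$f(u)=\varepsilon u+\frac{\tau u^2}2+\frac{u^3}6,\qquad\omega(u)=\Big\{\frac{u^2(u^2+4\tau u+12\varepsilon)}{16\zeta(3)}\Big\}^{1/3},\qquad L(\varepsilon,\tau)=\int_0^\infty\frac{du}{\omega(u)}.$$
Eventually $\tau^2\le9\varepsilon/4$. Direct calculation then gives, uniformly in $u>0$,
$$2\zeta(3)\omega^2\omega'=f,\qquad f\asymp\varepsilon u+u^3,\qquad\omega^3\asymp uf,\qquad u\omega'/\omega\ge1/3. \tag{S10}$$
Also $L(\varepsilon,\tau)=\varepsilon^{-1/6}L(1,\tau/\sqrt\varepsilon)\asymp\varepsilon^{-1/6}$. We shall prove that $\log S_1\sim L(\varepsilon,\tau)$.

The next two lemmas involve a constant $C_0$ and positive numbers $h\le\alpha$ and $m$. We assume that $\alpha$, $hm$ and $1/m$ are sufficiently small in terms of $C_0$. Implied constants depend only on $C_0$. Put
$$\mathcal E_0=h^2\alpha^2+h^3m^3+e^{-m}.$$

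**Lemma S3.** *Let $\{z_i\}$ be a Poisson process on $[-\infty,\infty]$ of total mass at most 3, and let $H(t)$ be the mass of $(t,\infty]$. Suppose that $H$ is $C^3$ on $[\ell-m,\ell]$, with $|H^{(j)}|\le C_0h\alpha^{j-1}$ there for $j=1,2,3$. For $0\le s\le e^{\ell-m}$,*
$$\log\Pr\Big(s+\sum_ie^{z_i}\le e^\ell\Big)=-H-\tfrac12\zeta(2)H'^2+\zeta(3)H'H''+O(\mathcal E_0),$$
*where the right side is evaluated at $\ell$.*

*Proof.* The event requires that no point exceed $\ell$, which has probability $e^{-H(\ell)}$. Condition on this, and measure all summands in units of $e^\ell$.

The window $(\ell-m,\ell]$ contains three or more points with probability $O(h^3m^3)$. The lower points and $s$ contribute an independent amount $Y$ with $EY\le4e^{-m}$. When the window contains at most two points, $Y$ changes the outcome only if $Y>1/2$ or the highest point lies in an interval of length $O(Y)$ determined by the rest. This has probability $O(e^{-m})$.

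One point alone cannot make the sum exceed 1. Two points $\ell-t_1$ and $\ell-t_2$ do so on the set
$$\Omega=\{t_1,t_2>0:e^{-t_1}+e^{-t_2}>1\}.$$
Up to $O(\mathcal E_0)$, the conditional probability that the sum exceeds 1 is therefore
$$\frac12\iint_{\Omega\cap(0,m)^2}H'(\ell-t_1)H'(\ell-t_2)\,dt_1dt_2.$$
The integrand is $H'^2-(t_1+t_2)H'H''+O\{h^2\alpha^2(t_1+t_2)^2\}$. Moreover,
$$\iint_\Omega t_1^j\,dt_1dt_2=-\int_0^\infty t^j\log(1-e^{-t})\,dt=j!\,\zeta(j+2).$$
Extending the integrals of the main terms to $\Omega$ costs $O(e^{-m})$, and taking logarithms costs $O(h^4+\mathcal E_0)$. ∎

Represent the law of a variable $T\in[0,\infty]$ by $F(\ell)=a\Pr(T\le e^\ell)$. Form $g$ by letting $1/g$ be a sum of Poisson($a$) independent copies of $1/T$. Let $\Psi F$ represent the law of 1 plus a sum of Poisson($b$) independent copies of $g$. The map $\Psi$ preserves order.

The function $F_*$ representing $T_1^0$ satisfies $\Psi F_*=F_*$ and $F_*\le\theta$. It is the decreasing limit of $F_k=\Psi^kF_0$, where $F_0$ represents $T=1$. To see this, note that $T_1$ on the tree truncated at depth $2k$ increases both with $k$ and as $\lambda\downarrow0$, so the two limits can be exchanged.

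**Lemma S4.** *Let $u$ be a $C^5$ function on $I=[\ell-2m,\ell+2m]$ with $-u'\ge h/C_0$ and $|u^{(j)}|\le C_0h\alpha^{j-1}$ for $1\le j\le5$. Suppose that $\varepsilon$ and $|u(\ell)|$ are sufficiently small. Put $P=\theta-u$ and, evaluating at $\ell$,*
$$\Delta=f(u)+2\zeta(3)u'u'',\qquad\mathcal E=\mathcal E_0+(\sqrt\varepsilon+|u|)(\varepsilon|u|+|u|^3+h^2).$$

*(i) If $F\le P$ on $I$, then $\Psi F(\ell)\le P(\ell)e^{\Delta+C\mathcal E}$.*

*(ii) If $F\ge P$ on $I$ and $\ell\ge m$, then $\Psi F(\ell)\ge P(\ell)e^{\Delta-C\mathcal E}$.*

*Proof.* In each case we can extend $P$ outside $I$ so that it represents a law and the inequality holds everywhere. Since $\Psi$ preserves order, we may assume that $F=P$ inside $I$.

Apply Lemma S3 to the points $-\log T_i$, for which $H(t)=P(-t)$. For $\ell-2m<t<\ell+m$, it gives
$$b\Pr(g\ge e^t)=Q(t)e^{O(\mathcal E_0)},\qquad Q=b\exp\{-P-\tfrac12\zeta(2)P'^2-\zeta(3)P'P''\}.$$
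The function $Q$ is decreasing and satisfies the derivative bounds of Lemma S3 with a larger constant. By monotonicity again, we may compare $g$ with variables whose tail probabilities on $[\ell-m,\ell]$ are $e^{\pm C\mathcal E_0}Q/b$. Apply Lemma S3 a second time, with $s=0$ for (i) and $s=1$ for (ii). This bounds $\log\Psi F(\ell)$ in the required direction by
$$\log a-Q-\tfrac12\zeta(2)Q'^2+\zeta(3)Q'Q''+O(\mathcal E_0).$$

Let $q=be^{-P(\ell)}=\phi e^{u(\ell)}$. At $\ell$ we have $Q'=-qP'+O(h^2)$ and $Q''=-qP''+O(h^2)$. The last display therefore equals
$$\log a-q+\tfrac12\zeta(2)q(1-q)u'^2+\zeta(3)q(1+q)u'u''+O(\mathcal E_0).$$
By (S9), $q=1+O(\sqrt\varepsilon+|u|)$, so the terms with derivatives sum to $2\zeta(3)u'u''+O(\mathcal E)$. Finally, $a=\theta e^\phi$ gives
$$\begin{aligned}\log a-q-\log P&=\phi(1-e^u)-\log(1-u/\theta)\\&=\frac{\varepsilon}{\theta}u+\frac{\tau+\theta\varepsilon}{2\theta^2}u^2+\Big(\frac1{3\theta^3}-\frac\phi6\Big)u^3+O(u^4)=f(u)+O(\mathcal E).\qquad∎\end{aligned}$$

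**The lower bound for $S_1$.** Fix $0<\eta<1/2$. Let $v$ solve
$$v'=-(1+\eta)\omega(v),\qquad v(0)=\sqrt\varepsilon/\eta.$$
Put $u=v-\eta\sqrt\varepsilon$, and let $\ell_1$ be the zero of $u$. Take $h=\varepsilon^{2/3}$, $\alpha=\varepsilon^{1/6}$ and $m=2\log(1/\varepsilon)$.

Rescale $v$ by $\sqrt\varepsilon$ and $\ell$ by $\varepsilon^{-1/6}$. The differential equation then depends only on $\eta$ and the bounded parameter $\tau/\sqrt\varepsilon$. For small $\varepsilon$, the derivative conditions of Lemma S4 thus hold on $[-3m,\ell_1+3m]$, with $C_0$ depending only on $\eta$.

On this interval $\mathcal E=O(\varepsilon^{5/3})$. Also $f'\ge\varepsilon-\tau^2/2\ge-o(\varepsilon)$ by (S9), so $f(u)\le f(v)+o(\varepsilon^{3/2})$. By (S10), there is $c_\eta>0$ such that
$$\Delta=f(u)-(1+\eta)^3f(v)\le-c_\eta\varepsilon^{3/2}.$$

For a shift $s\le0$, consider the assertion
$$F_*(\ell+s)\le\theta-u(\ell)\quad\text{for all }\ell\in[-3m,\ell_1+3m]. \tag{S11}$$
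The inequality is automatic for $\ell<0$ because $T_1^0\ge1$, and for $\ell\ge\ell_1$ because $F_*\le\theta$. The same two reasons show that (S11) holds when $s<-\ell_1$.

If (S11) holds for $s$, Lemma S4(i) improves the inequality on $[0,\ell_1+1]$ by a positive margin that does not depend on $s$. By uniform continuity of $u$, (S11) then holds for $\min(0,s+s_0)$, where $s_0>0$ does not depend on $s$. After finitely many steps it holds for $s=0$.

Let $v(\ell_2)=2\eta\sqrt\varepsilon$. We have shown that $a\Pr(e^{\ell_2}<T_1^0<\infty)\ge\eta\sqrt\varepsilon$. Hence $S_1\ge\eta\sqrt\varepsilon\,e^{\ell_2}/\theta$, where
$$\ell_2=\frac1{1+\eta}\int_{2\eta\sqrt\varepsilon}^{\sqrt\varepsilon/\eta}\frac{dv}{\omega(v)}.$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\liminf(\log S_1)/L\ge1$.

**The upper bound for $S_1$.** Fix $\eta>0$, and let $u_0>0$ be small in terms of $\eta$. By (S5), there is a fixed $\ell_0\ge0$ with $F_*(\ell_0)\ge\theta-u_0$ for all $(a,b)$ under consideration. Define $u$ on $[\ell_0,\infty)$ by
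$$u(\ell_0)=2u_0,\qquad u'=-\tilde\omega(u),\qquad\frac1{\tilde\omega(u)}=\frac{1+\eta}{\omega(u)}+u^{-13/12}.$$
Put $t=(1+\eta)\tilde\omega/\omega\in(0,1)$. By (S10),
$$\frac{u\tilde\omega'}{\tilde\omega}=t\,\frac{u\omega'}\omega+\frac{13}{12}(1-t)\le(4-3t)\frac{u\omega'}\omega.$$
Since $-u'u''=\tilde\omega^2\tilde\omega'$ and $t^3(4-3t)\le1$, it follows that
$$\Delta\ge\{1-(1+\eta)^{-3}\}f(u). \tag{S12}$$

At a point $\ell$ with $u=u(\ell)\le u_0$, take $h=\tilde\omega(u)$, $\alpha=h/u\le u^{1/12}$ and $m=4\log(1/u)$. The function $u^{-1/12}$ has derivative at most $1/12$. Hence $I\subset(\ell_0,\infty)$, and $u$ varies on $I$ by a factor close to one. In particular, $\ell\ge m$.

Differentiating the explicit formulas gives $|u^j\tilde\omega^{(j)}(u)|\le C\tilde\omega(u)$ for $j\le4$. Lemma S4 therefore applies with an absolute constant $C_0$. Using $h^3\le Cuf(u)$ and (S10), we find
$$\mathcal E\le C(\alpha+um^3+\sqrt\varepsilon)f(u).$$
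For small $u_0$ and $\varepsilon$, the margin in (S12) exceeds $C\mathcal E$.

We claim that $F_k\ge\theta-u$ on $[\ell_0,\infty)$ for every $k$. This is clear for $F_0$. Where $u\ge u_0$, it follows from $F_k\ge F_*\ge\theta-u_0$. Where $u<u_0$, Lemma S4(ii) gives the induction step. Letting $k\to\infty$, we obtain $F_*\ge\theta-u$.

The function $u$ reaches $\varepsilon^{3/2}$ at a point
$$\ell_3\le\ell_0+(1+\eta)L+12\varepsilon^{-1/8}.$$
The inequalities (S7) and (S8) also hold when $\chi=1$. With $s=1$ and $z=e^{\ell_3}$, they give
$$S_1\le1+(1-\varepsilon)S_1+C(e^{\ell_3}+\varepsilon^{3/2}S_1).$$
Since $S_1<\infty$, we conclude that $S_1\le Ce^{\ell_3}/\varepsilon$. Hence $\limsup(\log S_1)/L\le1+\eta$ for every $\eta>0$.

**Conclusion.** We have proved that $\log S_1\sim L(\varepsilon,\tau)$. Exchanging rows and columns and using (S9) gives $\log S_2\sim L(\varepsilon,-\tau)$. By (S3), $1+V=\varepsilon S_1S_2$, and (4) follows.

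If $\gamma=1$, then $\theta=\phi$, so $\varepsilon\sim2\tau\sim1-\log c\sim(e-c)/e$. The integral in (4) is then asymptotic to $(12\varepsilon)^{-1/6}\Gamma(1/6)^2/\Gamma(1/3)$, which gives $C_1$.

If $c=e$, write $\theta=e^{-t}$ and $\phi=1+t$. Then $\tau\sim t$, $\varepsilon\sim t^2/2$ and $\log\gamma=\log(1+t)+e^{-t}-1\sim t^3/6$. Rescaling $u$ by $\tau$ in (4) gives $C_2$. ∎
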